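# Can a Prefix Compile LoRA Across a Whole Network? Parameter-Matched Compilation and a Logit-Scale Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one fixed prefix reproduce a low-rank adapter at the output of a deep frozen transformer, using about as many parameters as the adapter? At a single head this can fail at every prefix length. We show that it succeeds in deep, wide networks, and we locate the boundary. Our networks are causal and post-normalized. Each weight matrix is an arbitrary bounded matrix plus an independent Gaussian initialization. First, compilation: every bounded rank-$r$ adapter on the query, key, value, and output matrices of $L$ sublayers compiles into $O(rL)$ slots of logarithmic precision, with mean squared output error $O(L^{-1/4})$. The compiler uses no data, and the slot count is independent of width and context length. Second, a threshold: if heads of width $k$ scale their logits by $k^{-\alpha}$, this holds for all $1/2\le\alpha<1$. At $\alpha=1$, value and output adapters still compile, but a rank-one query adapter forces constant error unless the prefix has a number of bits quadratic in the width. Third, depth is necessary: below that size, an error of order $1/L$ remains at every $\alpha$.

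## 1 Introduction

LoRA adapts a transformer through low-rank weight updates (Hu et al., 2022). Prefix tuning leaves the weights alone and supplies extra keys and values (Li and Liang, 2021). If adapters can be translated into prefixes of comparable size, then a task stored in an adapter can also be stored in the cache of an unmodified model.

Existing theory suggests that they cannot. A prefix does not change the relative attention among content tokens at the head where it is inserted. Petrov et al. (2024a) argue from this that prefixes may miss tasks needing new attention patterns, even at equal parameter count. Mondal and Shihab (2026) pose the compilation problem for a prescribed adapter. They exhibit rank-one query and value updates that no prefix of any length reproduces. Their results hold at one head with fixed input states, and they leave the whole network open. In experiments, however, deep prefixes compete with LoRA at matched budgets (Gupta et al., 2026).

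We answer the whole-network question in a semi-random model of deep, wide transformers. Our contributions are:

- **Compilation at matched size.** An explicit prefix with at most $10rHL$ slots, where $H$ is the number of heads, reproduces a rank-$r$ adapter acting on all layers at once. It adds no layers, and it makes frozen heads follow the adapted attention patterns (Section 4).
- **A logit-scale threshold.** Query adapters compile under the usual $1/\sqrt k$ logit scaling and under every exponent short of $1/k$. They can fail at $1/k$. Value and output adapters compile throughout (Sections 4 and 5).
- **A floor at the output.** The head-level obstruction survives all later layers and their prefixes, with squared size at least $c/L$. The best worst-case error at matched size therefore decays polynomially in depth, and no faster (Section 5).

## 2 Related work

Prompting is universal for specially constructed transformers (Wang et al., 2023; Petrov et al., 2024b; Nakada et al., 2025). Hsu and Lai (2026) prove universality for one random attention layer with a one-token query. Their prompt tabulates the target, so its length is exponential in the intrinsic dimension. These results give no short prefix for a given adapter of a given deep network. The closest positive result is the $2r$-slot construction of Mondal and Shihab (2026). It treats a value update at one head on one-token inputs, assuming that the query exposes the adapter's coordinates and that the self-score is constant. On the negative side, Wang et al. (2023) and Meyer et al. (2025) limit the datasets that a prompt can memorize. Our lower bound concerns one explicit rank-one adapter and allows prefixes at all layers.

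Several ingredients are borrowed. Signed slot pairs come from Mondal and Shihab (2026). Petrov et al. (2024b) and Hsu and Lai (2026) suppress content attention with large prefix logits, and He et al. (2022) view a prefix as a parallel adapter. Petrov et al. (2024a) note that a prefix can influence attention in later layers. We treat the residual stream as a communication channel (Elhage et al., 2021) and Gaussian matrices as sketches that preserve inner products (Johnson and Lindenstrauss, 1984). The weight model follows smoothed analysis (Spielman and Teng, 2004), with scalings modeled on Yang et al. (2021, 2024) and Bordelon et al. (2024). Fedorov et al. (2026) study related random transformers on the sphere.

## 3 A whole-network interface

There are $H$ heads of width $k$, the residual width is $d=Hk$, and the number $L$ of sublayers is even. An input is a sequence of at most $n$ unit vectors $x_i^0\in\mathbb R^d$, which may encode positions; we take $n\ge2$. Sublayer $\ell$ computes

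$$x_i^\ell=\operatorname{unit}\big(x_i^{\ell-1}+W_\ell f_{\ell,i}\big),\qquad \operatorname{unit}(v)=v/\|v\|,\tag{1}$$

where $\operatorname{unit}(0)$ is any fixed unit vector. Odd sublayers are causal attention:

$$f_{\ell,i}=(V_{\ell h}\,\mu_{h,i})_{h\le H},\qquad \mu_{h,i}=\sum_{j\le i}\pi^h_{ij}x_j^{\ell-1},\qquad \pi^h_{ij}\propto\exp\langle Q_{\ell h}x_i^{\ell-1},K_{\ell h}x_j^{\ell-1}\rangle .$$

Even sublayers are MLPs with $f_{\ell,i}=\phi_\ell(x_i^{\ell-1})$. The hidden map $\phi_\ell$ is any fixed $\Lambda$-Lipschitz map of norm at most $\Lambda$ on the sphere, with any output dimension.

The frozen weights are

$$Q=\bar Q+\tau G^Q,\quad K=\bar K+\tau G^K,\quad V=\bar V+\frac{\theta G^V}{\sqrt d},\quad W_\ell=\frac{\bar W_\ell}{L}+\frac{\theta G_\ell}{\sqrt{Ld}},\qquad \tau=k^{-\alpha/2}.\tag{2}$$

All $G$ matrices have independent standard Gaussian entries. The barred matrices are arbitrary deterministic matrices of operator norm at most $\Lambda$, and may differ across heads and layers. We fix $\Lambda\ge1$, $0<\theta\le1$, and $1/2\le\alpha\le1$.

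With no barred parts, $\theta=1$ and $\alpha=1/2$ give the usual Gaussian initialization, with $1/\sqrt k$ logits and $1/\sqrt L$ residual branches. The case $\alpha=1$ is the logit scaling of $\mu$P (Yang et al., 2021). The barred parts model learned structure. They can change the logits and the final output by order one.

An *adapter* adds a deterministic matrix of rank at most $r$ and norm at most $\Lambda$ to every $\bar Q_{\ell h},\bar K_{\ell h},\bar V_{\ell h},\bar W_\ell$. We denote these updates by $\Delta Q,\Delta K,\Delta V,\Delta W$.

A *prefix* places some number of slots, possibly zero, at each attention sublayer. A slot gives every head a free key $\kappa\in\mathbb R^k$ and a free value in $\mathbb R^k$. It joins that head's softmax with logit $\langle Qx_i,\kappa\rangle$. A prefix with $m$ slots in total has $2dm$ entries.

We write $x_i^\ell$ for the run of the frozen network with a prefix, and $y_i^\ell$ for the run of the adapted network without one. Positive constants $C,c$ depend only on $H,r,\Lambda,\theta,\alpha$.

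## 4 Adapters compile at matched size

**Theorem 1 (Whole-network compilation).** *Suppose that $\alpha<1$, or that all updates $\Delta Q,\Delta K$ vanish. Let $k\ge(L+\log n)^C$. A randomized procedure takes the matrices in (2), the adapter, and $n$, and returns a prefix with at most $10rHL$ slots and $C\log(nd)$ bits per entry. For every input and position,*

$$\mathbb E\|x_i^L-y_i^L\|^2\le CL^{-1/4}.\tag{3}$$

*If in addition $\alpha>1/2$, then for every input,*

$$\Pr\Big(\max_i\|x_i^L-y_i^L\|>CL^{-1/8}\Big)\le 1/n.\tag{4}$$

*The randomness is that of the Gaussian matrices and of the procedure.*

*Proof sketch.* A prefix that takes over an attention sublayer can make it apply a low-rank linear map to each token. We cut the network into blocks of about $L^{1/4}$ sublayers and take over two attention sublayers per block.

The first, the *writer*, adds small multiples of the adapter's input coordinates to the state. It uses directions that the later query and key matrices amplify. These matrices have gain $\tau\sqrt d$, which diverges with $k$ when $\alpha<1$. A vanishing change in the state therefore produces the required order-one change in the logits.

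The second, the *decoder*, acts near the end of the block. Each intervening sublayer has left a Gaussian sketch of its features in the residual stream. The decoder reads from these sketches the coordinates needed by the value and output updates, and adds the missing terms. Errors from different sublayers are nearly orthogonal, so they accumulate slowly. Appendices A–D give the full proof.

The prefix has at most $20rHLd$ entries. The factors of an adapter with rank $r$ in every head have more than $\frac32rHLd$ entries, so the ratio is below $14$. An ordinary rank-$r$ LoRA shared across heads is a special case, with ratio $O(H)$.

The prefix does not depend on the input, so (3) can be averaged over any fixed input distribution. By (4), the guarantee holds simultaneously, with probability $0.99$, on any $n/100$ adapter–input pairs listed in advance. Since $n$ may be as large as $\exp(k^c)$, this gives uniform error on very large domains. It also allows the adapter to be selected from a large list after the weights are seen.

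The Gaussian part may also be added after training.

**Corollary 2 (One perturbation serves every adapter).** *Fix $H,r,\Lambda$ and $\epsilon>0$, and set $\alpha=3/4$. There are $\theta,L_0,C$ with the following property. Take any network of the form (1)–(2) with its Gaussian terms deleted, where $L\ge L_0$ and $k\ge(L+\log n)^C$. Add the Gaussian terms once. For each adapter and input, with probability at least $1-2/n$, the compiled prefix reproduces the unperturbed adapted network within $\epsilon$ at every position.*

*Proof sketch.* The perturbation changes the adapted output by $O(\theta)$, and Theorem 1 then applies (Appendix D.3).

## 5 Error floors at the network output

The next result shows that Theorem 1 needs both depth and the condition $\alpha<1$. It also shows that the adapters covered by Theorem 1 can have an effect of order one.

**Theorem 3 (Depth floor and logit-scale threshold).** *There are constants $\gamma,c>0$ such that the following holds for every even $L$ and all sufficiently large $k$. There are barred matrices, a query-only adapter of rank one and norm $\gamma$, and a set $\mathcal D$ of three-token inputs, valid for every choice of the maps $\phi_\ell$. Fix a set of $2^B$ real numbers and a slot budget $m$ with $B,m\ge1$ and $mB\le cd/L$. With probability at least $0.9$, every prefix with at most $m$ slots and entries in that set satisfies*

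$$\frac1{3|\mathcal D|}\sum_{X\in\mathcal D}\sum_{i=1}^3\|x_i^L-y_i^L\|^2\ \ge\ \begin{cases}c/L&\text{for every }\alpha,\\ c&\text{if }\alpha=1\text{ or the prefix is empty.}\end{cases}$$

*The prefix may depend on all the weights and on $\mathcal D$.*

*Proof sketch.* The output is a Gaussian sketch of the features of all sublayers. A short prefix can spoil this sketch in only a few directions, even if it is chosen after the weights. Matching outputs thus forces matching attention weights on most inputs, up to row and column factors. A cross-ratio cancels these factors, and the adapter makes that cross-ratio large. A prefix cannot change it at the first sublayer. At $\alpha=1$, no choice of states makes it large at any sublayer. Appendix E gives the full proof.

Theorem 1 applies to this same adapter after enlarging $\Lambda$. Fix a sufficiently small target error and a sufficiently large depth, and let the width grow. Then $O(d\log d)$ prefix bits suffice for every $\alpha<1$, while $\Omega(d^2)$ bits are necessary at $\alpha=1$.

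## 6 Limitations

The barred matrices and the adapter are independent of the Gaussian terms. Ordinary training does not preserve this independence, and the extensions after Theorem 1 relax it only in part. We do not treat pre-normalization, rotary positions, or updates inside $\phi_\ell$. The result is asymptotic: the width exponent is large and the constants grow rapidly with $\Lambda$. The construction uses polynomially large entries and spreads its slots unevenly over layers. Theorem 3 concerns one adapter and prefixes of finite precision.

## 7 Discussion and Conclusion

An obstruction at one head need not obstruct compilation of the network. Earlier prefixes can install new attention patterns, and later prefixes can supply missing value terms, at a cost proportional to the adapter. In this model the two kinds of update separate at the network level: value updates compile at every logit scale, while the guarantee for query updates holds exactly when $\alpha<1$. It remains to close the gap between $L^{-1}$ and $L^{-1/4}$, and to learn whether trained networks retain the gain that the writer uses.

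## A Notation and Gaussian facts

Matrix norms are operator norms unless stated otherwise, and $\dagger$ denotes the pseudoinverse. We use three standard facts (Davidson and Szarek, 2001; Vershynin, 2018). Let $G$ be a $p\times q$ standard Gaussian matrix, and let $a,b$ be fixed unit vectors of the appropriate dimensions.

**(G1)** If $p\ge k/2$, each of the following fails with probability at most $Ce^{-ck^{1/4}}$:

$$|a^\top Gb|\le k^{1/8},\qquad \big|\tfrac1p\langle Ga,Gb\rangle-\langle a,b\rangle\big|\le k^{-3/8},$$

$$|\langle a,v\rangle|\le k^{-3/8},\qquad \big|\langle a,Pb\rangle-\tfrac qp\langle a,b\rangle\big|\le k^{-3/8}.$$

Here $v$ is a uniform unit vector in $\mathbb R^p$, and $P$ is a uniformly random orthogonal projection of rank $q\le p$.

**(G2)** If $q\le p$, all singular values of $G$ lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$. In particular, if $p,q\le d$, then $\|G\|\le3\sqrt d$ except with probability $2e^{-d/2}$.

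**(G3)** If a set has standard Gaussian measure at least $1/2$, its Euclidean $t$-neighborhood has measure at least $1-e^{-t^2/2}$.

Write $g_{\ell,i}$ for the features of the adapted run, and put $W_\ell^+=W_\ell+\Delta W_\ell/L$. For each token, define unnormalized states by $\tilde x^0=\tilde y^0=x^0$ and

$$\tilde x^\ell=\tilde x^{\ell-1}+w_\ell W_\ell f_\ell,\qquad \tilde y^\ell=\tilde y^{\ell-1}+w'_\ell W^+_\ell g_\ell,\qquad w_\ell=\|\tilde x^{\ell-1}\|,\quad w'_\ell=\|\tilde y^{\ell-1}\|.\tag{5}$$

As long as these are nonzero, normalizing them gives $x^\ell$ and $y^\ell$.

**Conventions for Appendices B–D.** Outputs are unit vectors, so Theorem 1 is trivial for bounded $L$. We assume that $L$ is large, fix an input, and put

$$\delta=L^{-1/8}.$$

We apply (G1) and (G2) at most $(nL)^C$ times, always to vectors independent of the random matrix in question. Let $\mathcal G$ be the event that all these applications succeed and that (6) below holds. The symbol $\approx$ means equality on $\mathcal G$ up to an error of norm $L^Ck^{-1/8}$.

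The exponents in these errors do not depend on the exponent in the width condition. We choose that exponent last, so that all such errors are at most $L^{-10}$ and $\Pr(\mathcal G^c)\le1/(nL)$. Bounds stated without a probability or expectation hold on $\mathcal G$.

## B A prefixed sublayer applies a low-rank map

**Lemma 4.** *Let $\ell$ be an attention sublayer and $A=\sum_{t=1}^pb_t\psi_t^\top$, where $p\ge1$ and $p,\|b_t\|,\|\psi_t\|\le L^C$. Suppose that these vectors and the incoming states are jointly independent of the sublayer's Gaussian matrices. From the vectors and those matrices one can construct $4p$ slots, with $C\log(nd)$ bits per entry, and a matrix $J_\ell$ such that:*

1. *$W_\ell f_{\ell,i}\approx J_\ell Ax_i^{\ell-1}$ for all $i$;*
2. *$\|J_\ell\|\le C$, and $\langle a,(J_\ell-I)b\rangle\approx0$ for unit vectors $a,b$ independent of $G_\ell$;*
3. *$\|(J_\ell-I)v\|\le C\delta\|v\|$ for all $v\in\operatorname{span}(b_t)$.*

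*Proof.* Let $G'$ and $\bar W'$ be the first $d'=d-\lceil\delta^2d\rceil$ columns of $G_\ell$ and $\bar W_\ell$. Put $P=G'G'^\dagger$ and

$$R=\frac{d}{d'}\frac{\sqrt{Ld}}\theta\begin{bmatrix}G'^\dagger\\0\end{bmatrix},\qquad J_\ell=W_\ell R=\frac d{d'}P+\frac d{d'}\frac{\sqrt d}{\theta\sqrt L}\bar W'G'^\dagger .$$

By (G2), $\|G'^\dagger\|\le4/(\delta^2\sqrt d)$. Hence $\|R\|\le CL$, and the second term of $J_\ell$ has norm at most $C\delta^2$. The projection $P$ is uniformly random, and $G'^\dagger b$ has a uniformly random direction. Item 2 follows from (G1).

Now apply (G1) to an orthonormal basis of $\operatorname{span}(b_t)$. Every unit $v$ in this span has $\|Pv\|^2\approx d'/d$. Therefore $\|(\frac d{d'}P-I)v\|^2\approx\frac d{d'}-1\le C\delta^2$, which gives item 3.

For item 1, fix a head. Let $\kappa_t=G^Q\psi_t/(\tau k)$, and let $\nu_t$ be this head's block of $Rb_t$. Since $\tau k\ge\sqrt k$, (G1) shows that the query $q=Qx_i^{\ell-1}$ satisfies

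$$z_t:=\langle\kappa_t,q\rangle\approx\langle\psi_t,x_i^{\ell-1}\rangle.$$

For each $t$ and each pair of signs $\sigma,\sigma'$, use the key $\sigma(nk)^4e_1+\sigma'\kappa_t/k$ and the value $\sigma'pk\nu_t$. The total prefix mass is $4\cosh((nk)^4q_1)\sum_t\cosh(z_t/k)$. The mean prefix value is

$$\frac{pk\sum_t\sinh(z_t/k)\,\nu_t}{\sum_t\cosh(z_t/k)}\approx\sum_tz_t\nu_t .$$

Given the state, $q_1$ is Gaussian with standard deviation $\tau\ge k^{-1/2}$. Thus, except with probability $1/(2nL)$,

$$|q_1|\ge(nk)^{-3}\quad\text{at every token and every prefixed head.}\tag{6}$$

The prefix mass is then at least $e^{nk}$. The content mass is at most $ne^{\|Q\|\|K\|}\le ne^{C\sqrt k}$, so the content receives weight at most $1/k$. Concatenating the heads gives $f_{\ell,i}\approx RAx_i^{\ell-1}$. Since $\|W_\ell\|\le C$, item 1 follows.

Finally, clip all entries at $\pm(nd)^C$, which has no effect on $\mathcal G$. Round them to multiples of $d^{-C'}$. Queries and values have norm at most $d^C$, and softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. For large $C'$, rounding therefore preserves item 1. ∎

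## C The compiler

Partition the sublayers into consecutive blocks of even length between $\delta^{-2}$ and $3\delta^{-2}$. In each block the first sublayer is the *writer* and the second-to-last is the *decoder*. Both are attention sublayers, and only they receive slots. The sublayers strictly between them are *working*. At most $3\delta^2L$ sublayers are not working.

Factor each update as $\sum_{t\le r}\beta_ta_t^\top$, with the $\beta_t$ orthonormal and $\|a_t\|\le\Lambda$.

### C.1 The writer

Assume $\alpha<1$. Put $s=\delta^5$ and $\omega=1/(\tau s\sqrt d)$. The width condition gives $\tau^2d\ge k^{1-\alpha}\ge s^{-2}$, so $\omega\le1$. For a working head with $\Delta Q=\sum_t\beta_ta_t^\top$, represent its Gaussian matrix as

$$G^Q=G^\circ+\sum_t\beta_t\Big(\omega\sqrt d\,u_t-\big(1-\sqrt{1-\omega^2}\big)G^{\circ\top}\beta_t\Big)^{\!\top},$$

where $G^\circ$ is standard Gaussian and the *carriers* $u_t\sim N(0,I/d)$ are independent of it and of each other. This has the correct law. The row in direction $\beta_t$ is $\omega\sqrt d\,u_t^\top+\sqrt{1-\omega^2}\,\beta_t^\top G^\circ$, and the rows in orthogonal directions are those of $G^\circ$. The compiler samples the carriers from their conditional Gaussian law given $G^Q$.

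Set $Q^\circ=\bar Q+\tau G^\circ$. For a unit vector $x$ independent of $G^\circ$, (G1) and $\tau\le k^{-1/4}$ give

$$Qx=Q^\circ x+\sum_tp_t\beta_t,\qquad p_t\approx\langle u_t,x\rangle/s.\tag{7}$$

Treat the keys in the same way, obtaining $K^\circ$ and further carriers. The writer applies Lemma 4 to

$$A=s\sum_tu_ta_t^\top,$$

summed over all carriers of its block. If all query and key updates vanish, we use no carriers and take $Q^\circ=Q$, $K^\circ=K$, and $A=0$ with $p=1$. This case allows $\alpha=1$.

### C.2 The decoder

At a working attention sublayer let $f^+=((V_h+\Delta V_h)\mu_h)_h$, using the attention means of the prefixed run. At a working MLP let $f^+=f$. The term that the frozen sublayer omits is

$$W^+f^+-Wf=W^+(f^+-f)+\Delta Wf/L .$$

Let $\iota_h$ embed head $h$ into $\mathbb R^d$. To each rank-one term $\beta a^\top$ associate a pair

$$(b,\chi)=\Big(W^+\iota_h\beta,\ \frac{\sqrt d}{\theta k}\iota_hG_h^Va\Big)\ \text{ for }\Delta V_h,\qquad (b,\chi)=(\beta/L,\ a)\ \text{ for }\Delta W.$$

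Since $\mu_h$ is independent of $G_h^V$, (G1) gives $\langle\chi,f\rangle\approx\langle a,\mu_h\rangle$ in the first case. Index the pairs of sublayer $\ell$ by $I_\ell$. Then

$$W_\ell^+f_\ell^+-W_\ell f_\ell\approx\sum_{t\in I_\ell}\langle\chi_t,f_\ell\rangle b_t,\qquad \|\chi_t\|\le C,\quad\|b_t\|\le C/\sqrt L.\tag{8}$$

The decoder applies Lemma 4 to

$$A=\sum_\ell\sum_{t\in I_\ell}b_t\psi_t^\top,\qquad \psi_t=\frac{\sqrt L}{\theta\sqrt d}G_\ell\chi_t,$$

summed over the working sublayers of its block. Note that $\|\psi_t\|\le C\sqrt L$.

### C.3 Size and independence

A working attention sublayer contributes at most $3rH+r$ rank-one terms, and a working MLP contributes $r$. The slot count is at most $4\cdot\frac L2(3rH+2r)\le10rHL$.

Reveal the randomness in the following order. At the start of a block, reveal its carriers. At each sublayer, reveal the query and key Gaussians, using $G^\circ$ where it is defined. Then reveal the value Gaussians, and then $G_\ell$. Each newly revealed object is independent of the earlier ones.

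The slots at sublayer $\ell$ and the states $x^\ell,y^\ell$ depend only on what has been revealed through sublayer $\ell$. In particular, the independence hypothesis of Lemma 4 holds at every writer and decoder. The feature $g_\ell$ is determined before $G_\ell$ is revealed, and so is $f_\ell$ when sublayer $\ell$ has no slots.

## D Proof of whole-network compilation

At a sublayer without slots, $\|f_\ell\|\le C$. By (G1), for any $v$ determined before $G_\ell$,

$$\|W_\ell f_\ell\|\le C/\sqrt L,\qquad|\langle v,W_\ell f_\ell\rangle|\le C\|v\|/L.\tag{9}$$

The same bounds hold for $W_\ell^+g_\ell$ at every sublayer. The writer's increment has norm at most $Cs\delta^{-2}=C\delta^3$. Hence, between the start of a block and the input of its decoder, each $x_i$ moves by $O(\delta^2)$ and each $\|\tilde x_i\|$ changes by a factor $1+O(\delta^2)$.

### D.1 Attention patterns

For a working head, put

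$$S(a,b)=\langle(Q^\circ+\Delta Q)a,\ (K^\circ+\Delta K)b\rangle.$$

For a sequence $x$, let $\mu_i^\circ(x)$ be its attention mean under the logits $S(x_i,x_j)$.

**Lemma 5.** *At a working head of sublayer $\ell$, the attention mean is $\mu_i^\circ(x^{\ell-1})+O(\delta)$ in the prefixed run and $\mu_i^\circ(y^{\ell-1})+O(\delta)$ in the adapted run.*

*Proof.* Fix a token. Let $\ell_0$ be the writer of the block and $u_t$ a carrier of the head. By (5) and Lemma 4,

$$\frac{\tilde x^{\ell-1}}{w_{\ell_0}}\approx x^{\ell_0-1}+J_{\ell_0}Ax^{\ell_0-1}+\sum_{\ell_0<\ell'<\ell}\frac{w_{\ell'}}{w_{\ell_0}}W_{\ell'}f_{\ell'} .$$

Take the inner product with $u_t$. The first term gives $\approx0$, because $x^{\ell_0-1}$ is independent of $u_t$. By (G1) and Lemma 4(2), $\langle u_t,J_{\ell_0}u_{t'}\rangle\approx\mathbf 1\{t=t'\}$, so the second gives $\approx s\langle a_t,x^{\ell_0-1}\rangle$. By (9), the sum gives $O(\delta^{-2}/L)=O(s\delta)$. Since the state and its norm change little within the block,

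$$\langle u_t,x^{\ell-1}\rangle/s=\langle a_t,x^{\ell-1}\rangle+O(\delta).$$

Now (7) yields $Qx_i=(Q^\circ+\Delta Q)x_i+\sum_tO(\delta)\beta_t$, and likewise for the keys. By (G1), $|\langle\beta_t,(K^\circ+\Delta K)x_j\rangle|\le C$, and the same holds with queries and keys exchanged. Thus every actual logit is $S(x_i,x_j)+O(\delta)$.

The adapted state $y^{\ell-1}$ depends only on the weights of earlier sublayers, so it is independent of this head's carriers. For it, (7) holds with $p_t\approx0$, and the adapted logits are $S(y_i,y_j)+O(\delta)$. The Lipschitz bound for softmax finishes the proof. ∎

**Lemma 6.** *For fixed sequences $x,y$ of unit vectors,*

$$\mathbb E\|\mu_i^\circ(x)-\mu_i^\circ(y)\|^2\le C\|x_i-y_i\|^2+\frac Ci\sum_{j\le i}\|x_j-y_j\|^2.$$

*If $\alpha>1/2$, then $\max_i\|\mu_i^\circ(x)-\mu_i^\circ(y)\|\le C\max_j\|x_j-y_j\|$ except with probability $Cn^2e^{-ck^{2\alpha-1}}$.*

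*Proof.* For unit $a,b$, the form $S(a,b)$ is the sum of a bounded constant, two Gaussians of variance $O(\tau^2)$, and $\tau^2\langle\xi,\xi'\rangle$, where $\xi,\xi'\sim N(0,I_k)$ are independent. We have $\mathbb Ee^{t\langle\xi,\xi'\rangle}=(1-t^2)^{-k/2}$ and $\tau^4\le1/k$. Hölder's inequality therefore gives $\mathbb Ee^{4|S(a,b)|}\le C$ for $a,b$ in the unit ball.

Move along the segment from $y$ to $x$, and put $\eta_j=x_j-y_j$. Let $s_j$ and $\pi_j$ be the logits and weights of query $i$ at a fixed point of the segment. Differentiation and Jensen's inequality give

$$\|\dot\mu_i^\circ\|^2\le2\sum_j\pi_j\|\eta_j\|^2+8\sum_j\pi_j\dot s_j^2.$$

If $\bar s$ is the average logit, then $\pi_j\le e^{s_j-\bar s}/i$. Hence

$$\mathbb E\pi_j^2\le i^{-3}\sum_{j'\le i}\mathbb Ee^{2s_j-2s_{j'}}\le C/i^2.$$

By bilinearity, $(\mathbb E\dot s_j^4)^{1/2}\le C(\|\eta_i\|^2+\|\eta_j\|^2)$. Apply Cauchy–Schwarz and integrate along the segment to obtain the first claim.

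For the second, write $S(x_i,x_j)-S(y_i,y_j)=S(\eta_i,x_j)+S(y_i,\eta_j)$. By Bernstein's inequality, $|S(a,b)|\le C\|a\|\|b\|$ except with probability $Ce^{-ck^{2\alpha-1}}$. Take a union bound over pairs and use the Lipschitz bound for softmax. ∎

### D.2 Accumulated error

**Lemma 7.** *On $\mathcal G$, every token satisfies*

$$\|x^\ell-y^\ell\|^2\le C\delta^2+\frac CL\sum_{\text{working }j\le\ell}\|f_j^+-g_j\|^2 .$$

*Proof.* Fix the token. In this proof $j$ indexes sublayers.

*Step 1: near orthogonality.* Let $\mathcal A_j$ be the span of $g_j$, of the vectors $\iota_h\beta$ from the value updates at $j$, and of $f_j$ if sublayer $j$ has no slots. This space has bounded dimension and is determined before $G_j$. It contains $f_j^+$ when $j$ is working.

Choose an orthonormal basis of each $\mathcal A_j$ and apply $G_j/\sqrt d$ to it. By (G1), the resulting $O(L)$ vectors have Gram matrix $\approx I$. Bounding the barred terms by Cauchy–Schwarz, we get, for all $F_j\in\mathcal A_j$ and all real $\varepsilon_t$,

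$$\Big\|\sum_jW_j^+F_j\Big\|^2\le\frac CL\sum_j\|F_j\|^2,\qquad\Big\|\sum_t\varepsilon_tb_t\Big\|^2\le\frac CL\sum_t\varepsilon_t^2.\tag{10}$$

The first bound also holds with $W_j$. In the second, the $b_t$ are the vectors of (8).

*Step 2: decoding.* Let $j$ be working, $t\in I_j$, and let $\ell_1$ be the decoder of its block. By (G1),

$$\langle\psi_t,x^{j-1}\rangle\approx0,\qquad \langle\psi_t,W_jf_j\rangle=\langle\chi_t,f_j\rangle+O(L^{-1/2}).$$

By (9), each later increment before $\ell_1$ has inner product $O(L^{-1/2})$ with $\psi_t$. There are $O(\delta^{-2})$ of them, so

$$\langle\psi_t,\tilde x^{\ell_1-1}\rangle=w_j\big(\langle\chi_t,f_j\rangle+O(\delta^2)\big).\tag{11}$$

*Step 3: the prefixed state.* Put $M_\ell=\max_{j\le\ell}w_j$. We claim that

$$\Big\|\tilde x^\ell-x^0-\sum_{\text{working }j\le\ell}w_jW_j^+f_j^+\Big\|\le C\delta M_\ell.\tag{12}$$

At a writer or decoder $j$ with matrix $A$, set $v_j=A\tilde x^{j-1}$. Its increment in (5) is $v_j+(J_j-I)v_j$, up to an error $L^{-10}w_j$. Apart from errors of this negligible kind, the left side of (12) has five parts.

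- *The writers' vectors $v_j$.* The $O(L)$ carriers have Gram matrix $\approx I$. These vectors therefore sum to norm at most $Cs\sqrt L\,M_\ell=C\delta M_\ell$.
- *The decoders' vectors $v_j$.* By (8) and (11), they turn $w_jW_jf_j$ into $w_jW_j^+f_j^+$ at every working sublayer already decoded. By (10), the remainders total at most $C\delta^2M_\ell$.
- *Working sublayers not yet decoded.* There are $O(\delta^{-2})$ of them. By (8), their missing terms total at most $C\delta^2M_\ell$.
- *The last sublayer of each block.* There are at most $\delta^2L$ of them. By (10), they total at most $C\delta M_\ell$.
- *The errors $(J_j-I)v_j$.* Each $v_j$ lies in a span fixed before sublayer $j$. Apply Lemma 4(2) to an orthonormal basis of that span, testing against the images under $J_{j'}-I$ of the bases for $j'<j$. Errors from different sublayers then have inner products at most $L^{-10}\|v_j\|\|v_{j'}\|$. By Lemma 4(3), their sum has squared norm at most $C\delta^2\sum_j\|v_j\|^2$. The carrier bound, (10), and (11) give $\sum_j\|v_j\|^2\le CM_\ell^2$.

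This proves (12).

*Step 4: comparison.* By (10) and (12),

$$M_{\ell+1}\le1+C\Big(\frac1L\sum_{j\le\ell}M_j^2\Big)^{1/2}+C\delta M_\ell.$$

Absorb the last term into the left side, square, and apply the discrete Grönwall inequality. This gives $w_j\le C$. The same argument gives $w_j'\le C$.

Every increment $W_jf_j$ has norm $O(\delta^2)$, including the decoder's by (11), so $\tilde x^\ell\ne0$. By (9), $\|\tilde y^\ell\|\ge\langle y^{\ell-1},\tilde y^\ell\rangle\ge(1-C/L)w'_\ell$. Hence $\|\tilde y^\ell\|\ge c$.

By (10), the sublayers that are not working contribute $O(\delta)$ to $\tilde y^\ell$. Subtract its expansion from (12) and use (10) again:

$$\|\tilde x^\ell-\tilde y^\ell\|^2\le C\delta^2+\frac CL\sum_{\text{working }j\le\ell}\Big(\|\tilde x^{j-1}-\tilde y^{j-1}\|^2+\|f_j^+-g_j\|^2\Big).$$

Grönwall's inequality removes the first summand. Finally, $\|x^\ell-y^\ell\|\le2\|\tilde x^\ell-\tilde y^\ell\|/\|\tilde y^\ell\|$. ∎

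### D.3 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* The size bounds are in Lemma 4 and Appendix C.3. At a working MLP, $\|f^+_{\ell,i}-g_{\ell,i}\|\le\Lambda\|x_i^{\ell-1}-y_i^{\ell-1}\|$. At a working attention sublayer, Lemma 5 and $\|V+\Delta V\|\le C$ give, on $\mathcal G$,

$$\|f^+_{\ell,i}-g_{\ell,i}\|\le C\delta+C\sum_{\text{heads}}\|\mu_i^\circ(x^{\ell-1})-\mu_i^\circ(y^{\ell-1})\|.$$

Both incoming sequences are independent of this sublayer's $Q^\circ,K^\circ$. We may therefore apply Lemma 6 conditionally on them. With $D_\ell=\max_i\mathbb E\|x_i^\ell-y_i^\ell\|^2$, Lemma 7 gives

$$D_\ell\le4\Pr(\mathcal G^c)+C\delta^2+\frac CL\sum_{j<\ell}D_j.$$

Hence $D_L\le C\delta^2$, which is (3). If $\alpha>1/2$, use the second part of Lemma 6 at every working head. The same recursion then holds for $\max_i\|x_i^\ell-y_i^\ell\|^2$ outside an event of probability $1/n$. This proves (4). ∎

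*Proof of Corollary 2.* Let $\bar y$ be the unperturbed adapted run, and let $C'$ denote constants independent of $\theta\le1$. The bounds on $w_j'$ in Step 4 are uniform in $\theta$, and the same bounds hold for the unperturbed run. By Step 1, the terms involving the matrices $G_j$ contribute at most $C'\theta$ to $\tilde y^\ell$.

At $\alpha=3/4$, (G1) bounds the Gaussian part of every adapted logit by $C'k^{-1/8}\le\theta$. Also $\|V-\bar V\|\le3\theta$. The features of the two adapted runs thus differ by at most $C'(\theta+\max_i\|y_i^{\ell-1}-\bar y_i^{\ell-1}\|)$. The remaining output matrices have norm at most $2\Lambda/L$, so Grönwall's inequality gives $\max_i\|y_i^L-\bar y_i^L\|\le C'\theta$ with probability at least $1-1/n$.

Take $\theta\le\epsilon/(2C')$. Then choose $L_0$ so that the bound in (4) is at most $\epsilon/2$. ∎

## E Proof of the error floors

Here $L$ is fixed, $o(1)$ refers to $k\to\infty$, and no constant depends on $L$. Let $N=\lfloor c_0d/L\rfloor$ for a small constant $c_0$. Choose $3N+1$ orthonormal vectors $z$ and $z_{X,j}$. The domain $\mathcal D$ consists of the $N$ inputs

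$$x^0_{X,j}=(\sigma_jz+z_{X,j})/\sqrt2,\qquad(\sigma_1,\sigma_2,\sigma_3)=(1,-1,1).$$

In the first head of every attention sublayer, take $\bar K=e_1z^\top$ and $\Delta Q=\gamma e_1z^\top$. All other barred matrices and updates are zero. Put $p=100mB$. The constant in the hypothesis $mB\le cd/L$ is chosen so that $16p\le N/4$.

### E.1 A sketch that works for every prefix

Fix a deterministic prefix and run both networks on $\mathcal D$. The states in (5) are almost surely nonzero. Let $E_\ell$ list an orthonormal basis for the span of the $6N$ features at sublayer $\ell$, padded to $6N$ columns with zeros. It is determined before $G_\ell$.

Let $\Gamma_\ell=G_\ell E_\ell/\sqrt d$, with padded columns replaced by independent $N(0,I/d)$ vectors. Then $\Gamma=[\Gamma_1,\dots,\Gamma_L]$ has independent $N(0,1/d)$ entries. Let $E_0$ have columns $z,z_{X,j}$, and set $\Phi=[E_0,\Gamma]$.

By (G2), both $E_0^\top\Gamma$ and $\Gamma^\top\Gamma-I$ have norm $O(\sqrt{c_0})$ with probability $1-o(1)$. For small $c_0$, the singular values of $\Phi$ then lie in $[3/4,5/4]$. By (G3), except with probability $e^{-pd/32}$, $\Phi$ is within Frobenius distance $\sqrt p/4$ of a matrix with this property. The difference has at most $p$ singular values above $1/4$. Therefore

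$$\Phi=\Phi_0+Z,\qquad\operatorname{rank}Z\le p,\qquad\text{the singular values of $\Phi_0$ lie in }[1/2,3/2].\tag{13}$$

There are at most $(m+1)^L2^{2dmB}\le e^{2dmB}$ admissible prefixes. By a union bound, (13) holds for all of them with probability $1-o(1)$.

### E.2 The adapted run

The following facts hold with probability $1-o(1)$, with constants independent of $\gamma$. The features have norm at most $C$. By (G1), each sublayer multiplies $\|\tilde y\|^2$ by $1+\theta^2\|g_\ell\|^2/L+o(1)$, and its increment has inner product $o(1)$ with $z$. Thus, for all tokens,

$$1/2\le\|\tilde y^\ell_{X,j}\|\le C,\qquad\langle z,\tilde y^\ell_{X,j}\rangle=\sigma_j/\sqrt2+o(1).\tag{14}$$

Rescale each token's path by its final norm: $\hat x^\ell=\tilde x^\ell/\|\tilde x^L\|$ and $\hat y^\ell=\tilde y^\ell/\|\tilde y^L\|$. For odd $\ell$, let $Y_\ell$ be the $k\times3N$ matrix with columns $V_{\ell1}\hat y_{X,j}^{\ell-1}$. Then

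$$\sigma_{\min}(Y_\ell)\ge c.\tag{15}$$

To see this, use $\Phi$ for the empty prefix, whose singular values lie in $[3/4,5/4]$. Each $\tilde y^{\ell-1}$ equals $\Phi$ times a coefficient vector whose first block is $E_0^\top x^0$. The matrix of inputs has least singular value at least $1/\sqrt2$. Hence the matrix of the states $\tilde y^{\ell-1}$ has least singular value at least $1/2$. It is independent of $V_{\ell1}$, and $3N\le k/4$. Now (G2) and (14) give (15).

### E.3 Close outputs force close attention weights

Fix any admissible prefix, and put $\varepsilon_X^2=\sum_j\|x^L_{X,j}-y^L_{X,j}\|^2$. For each token, (5) gives $x^L-y^L=\Phi F$, where $F$ has blocks

$$F_0=E_0^\top(\hat x^0-\hat y^0),\qquad F_\ell=\frac\theta{\sqrt L}E_\ell^\top\big(\|\hat x^{\ell-1}\|f_\ell-\|\hat y^{\ell-1}\|g_\ell\big).$$

By (13), $F=F'+F''$, where $F'=\Phi_0^\dagger(x^L-y^L)$ and $F''=-\Phi_0^\dagger ZF$. The vectors $F''$ of all tokens lie in one space of dimension at most $p$, and

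$$\sum_j\|F'_{X,j}\|^2\le4\varepsilon_X^2.\tag{16}$$

Fix an odd $\ell$, and let $\Pi$ keep the blocks before $\ell$. Then

$$\hat x^{\ell-1}-\hat y^{\ell-1}=\Phi\Pi F=\Phi_0\Pi F'+(Z\Pi F'+\Phi\Pi F'').$$

The first term has norm at most $3\varepsilon_X$. The second lies in a space of dimension at most $2p$ shared by all tokens.

Consider the first head, and drop the superscript $\ell-1$. Put $\lambda_{ij}=\|\hat x_i\|\pi_{ij}/\|\hat x_j\|$, where the normalization of $\pi_{ij}$ includes the prefix. Define $\lambda'_{ij}$ in the same way for the adapted run. Modulo the span of this head's prefix values,

$$\sum_j(\lambda_{ij}-\lambda'_{ij})V\hat y_j=\frac{\sqrt L}\theta\,\iota_1^\top E_\ell F_{\ell,X,i}-\sum_j\lambda_{ij}V(\hat x_j-\hat y_j).$$

The left side is therefore within $C(\sqrt L\|F'_{\ell,X,i}\|+\|\lambda_i\|\varepsilon_X)$ of a space of dimension at most $3p+m\le4p$ that does not depend on $X$.

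Apply $Y_\ell^\dagger$, which has bounded norm by (15). The left side becomes $\lambda_i-\lambda_i'$, placed in the three coordinates of $\mathbb R^{3N}$ that belong to $X$. The space becomes a space $U$ of dimension at most $4p$.

The squared projections of all coordinate vectors onto $U$ sum to at most $4p$. So, for all but $16p\le N/4$ *exceptional* inputs, the three coordinates of $X$ contribute at most $1/4$. Any vector on those coordinates is then at distance at least half its norm from $U$. For every nonexceptional input,

$$\|\lambda_i-\lambda_i'\|\le C\big(\sqrt L\,\|F'_{\ell,X,i}\|+\|\lambda_i\|\varepsilon_X\big).\tag{17}$$

### E.4 The cross-ratio

Let $D=100H$. Call $(\ell,X)$ *tame* if, for $j\le i$, the frozen logits $\langle Qx_i,Kx_j\rangle$ and $\langle Qy_i,Ky_j\rangle$ of the first head all have magnitude at most $D$. For any logits $s_{ij}$, row and column factors cancel in

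$$\log\frac{\lambda_{31}\lambda_{22}}{\lambda_{32}\lambda_{21}}=s_{31}+s_{22}-s_{32}-s_{21}.\tag{18}$$

On a tame pair this is at most $4D$ in the prefixed run.

Put $\zeta_j=\langle z,y_j\rangle$. By (G1), the adapter adds $\gamma\zeta_i\zeta_j+o(1)$ to each logit, with probability $1-o(1)$ simultaneously for all pairs. It thus adds $\gamma(\zeta_3-\zeta_2)(\zeta_1-\zeta_2)+o(1)$ to (18). By (14), this is at least $c\gamma$. Fix $\gamma$ so that (18) is at least $4D+1$ in the adapted run on every tame pair. From here on, constants may depend on $\gamma$.

On a tame pair, the adapted logits are bounded, so (14) gives $c\le\lambda'_{ij}\le C$ for $j\le i$. The gap in (18) then forces $\|\lambda_i-\lambda'_i\|\ge c$ for $i=2$ or $i=3$. For that $i$, we also have $\|\lambda_i\|\le C\|\lambda_i-\lambda_i'\|$. Dividing (17) by $\|\lambda_i-\lambda_i'\|$ shows that every tame nonexceptional pair satisfies

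$$L\sum_i\|F'_{\ell,X,i}\|^2+\varepsilon_X^2\ge c.$$

Let $T$ be the number of such pairs. Summing over them and using (16) gives

$$5L\sum_X\varepsilon_X^2\ge cT.\tag{19}$$

It remains to count. If $\alpha=1$, then (G2) gives $\|Q\|\|K\|\le3\sqrt H(1+3\sqrt H)\le D$ at all sublayers, with probability $1-o(1)$. Every pair is then tame for every prefix, and $T\ge\frac L2\cdot\frac{3N}4$.

For general $\alpha$, consider unit states independent of the head's weights. A frozen logit has second moment at most $\tau^2+\tau^4k\le2$. A pair involves twelve logits, so it fails to be tame with probability at most $24/D^2$. By Markov's inequality, each of the following holds with probability at least $0.99$:

- At least half of the pairs $(1,X)$ are tame. The states entering the first sublayer do not depend on the prefix, so $T\ge N/4$ for every prefix.
- For the empty prefix, at least half of all pairs are tame, so $T\ge LN/8$.

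Substituting the three bounds on $T$ into (19) proves Theorem 3. ∎
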